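# Exact regret and minimax cost of empirical Bayes filtering in the Gaussian model

Claude

*Autonomous unpublished manuscript*

We estimate a linear functional of an infinite-dimensional normal mean at noise level $\epsilon$. Put $L=\log\epsilon^{-2}$. For Gaussian priors with variances $e^{-\gamma i}$, Belitser and Levit showed that the Bayes risk can be reached up to $o(\epsilon^2L)$ without knowing $\gamma$. We reduce this excess to order $\epsilon^2/L$ and find the best possible constant. The same estimator mimics the Wiener filter for every non-increasing summable sequence of prior variances, with a remainder of optimal order. Its maximal risk over analytic classes is asymptotically the smallest compatible with its Bayes performance. We also show that the Belitser–Levit estimator is not adaptive in the minimax sense, which answers a question of Golubev.

Key words: adaptive estimation, empirical Bayes, isotonic regression, linear functional, regret, second-order efficiency, Wiener filter.

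Mathematics Subject Classification: Primary 62C12, 62G05; Secondary 62C20, 62M20.

## 1 Introduction

Let the data be
$$X_i=\theta_i+\epsilon\xi_i,\qquad i=1,2,\dots,\tag{1}$$
with independent standard normal $\xi_i$, unknown $\theta\in\ell_2$ and known $0<\epsilon\le1/e$. The target is $\Phi=\sum_i\theta_i$, which represents the value at a point of a signal observed in white noise. Throughout, $L=\log\epsilon^{-2}$.

In the Bayes setting the $\theta_i$ are independent $N(0,\sigma_i^2)$ with $\sum\sigma_i^2<\infty$. Put
$$v_i=1+\sigma_i^2/\epsilon^2,\qquad w_i=1-1/v_i,\qquad D=\sum_iw_i .$$
The posterior mean of $\Phi$ is the Wiener filter $\Phi_\sigma=\sum w_iX_i$, whose risk is $\epsilon^2D$. We measure the cost of not knowing $\sigma$ by the normalized *regret*
$$\rho(\hat\Phi,\sigma)=\epsilon^{-2}E_\sigma(\hat\Phi-\Phi)^2-D=\epsilon^{-2}E_\sigma(\hat\Phi-\Phi_\sigma)^2.\tag{2}$$
For the *exponential prior* $\sigma_i^2=e^{-\gamma i}$ we write $\rho(\hat\Phi,\gamma)$. In this case $D=L/\gamma+O(1)$. In the minimax setting the corresponding criterion is
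$$R^*(\hat\Phi;\gamma,Q)=\sup_{\theta\in\mathcal E_\gamma(Q)}E_\theta(\hat\Phi-\Phi)^2,\qquad\mathcal E_\gamma(Q)=\Big\{\theta:\sum_ie^{\gamma i}\theta_i^2\le Q\Big\}.$$

The main theorem of Belitser and Levit (2003) states that a projection estimator tuned by marginal likelihood has $\rho(\hat\Phi,\gamma)=o(L)$ for every $\gamma$. They left open Golubev's question of whether the method is also adaptive in the minimax sense. Minimax adaptation to analytic classes loses the sharp constant (Efromovich (1998)), and over the wider scales of Lepski and Levit (1998) it costs a factor of order $\log L$.

Later work went in several directions. Golubev and Levit (2004) and Golubev (2020) compared data-driven estimators of $\Phi$ with the best projection estimator. Babenko and Belitser (2011) matched the rate of the Wiener filter for signals of finite smoothness.

More is known for the $\ell_2$ loss. Exponential weighting mimics an ordered family of filters with a logarithmic remainder (Chernousova, Golubev and Krymova (2013)), which in our scale is of order $\log L$. Blockwise Stein rules mimic monotone filters to first order (Cavalier and Tsybakov (2001)). Maximum likelihood estimation of ordered prior variances goes back to Deaton (1980), and Ma, Foster and Stine (2015) bounded its normalized $\ell_2$ regret by $4\sqrt{2n}$ in dimension $n$.

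In related models, Kutoyants (2023) proved the local minimax efficiency of adaptive Kalman filters. Qaqish, Banerjee and Li (2026) obtained the limit law of the likelihood estimator for a Gaussian process with squared exponential covariance.

Here we construct one estimator with three properties, and prove a matching lower bound for each.

* Under exponential priors its regret is $(\kappa+o(1))/L$, where $\kappa$ is explicit and oscillates around 3.
* Under every prior with non-increasing variances its regret is at most $C(1+D)^{1/3}$.
* Its maximal risk over each $\mathcal E_\gamma(Q)$ is $(4+o(1))\epsilon^2\gamma^{-1}L\log L$. This is the least possible for an estimator with regret $O(1/L)$ under all exponential priors.

Several of the tools are borrowed. The use of the symmetry of the prior to reduce a linear functional to coordinatewise errors is in the spirit of Golubev and Levit (2004). The construction combines the limited translation idea of Efron and Morris (1971) with comparisons of the type introduced by Lepski (1990). We analyse the isotonic estimator in the manner of Zhang (2002), and the likelihood in the manner of Ibragimov and Hasminskii (1981). The lower bounds adapt Assouad's hypercube, the van Trees inequality (Gill and Levit (1995)) and the constrained risk argument of Brown and Low (1996).

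## 2 Main results

Write $x_i=X_i/\epsilon$, $\mu_i=\theta_i/\epsilon$, $\phi=\Phi/\epsilon$, $S_k=x_1+\dots+x_k$ and $N=L/\gamma$. For $g>0$ let $v_i(g)=1+e^{L-gi}$, $w_i(g)=1-1/v_i(g)$, and
$$W(g)=\sum_iw_i(g)x_i,\qquad Z(g)=\sum_i\big(\log v_i(g)-w_i(g)x_i^2\big).$$
Under the exponential prior with parameter $g$, the Wiener filter is $\epsilon W(g)$. The marginal law $P_g$ of $x$ has density $e^{-Z(g)/2}$ with respect to the law of pure noise.

We first settle Golubev's question for the original estimator. Let $Z_n$ consist of the first $n=\lceil\epsilon^{-2}\rceil$ terms of $Z$. Let $\bar\gamma$ minimize $Z_n$, up to $2\epsilon^2$, over $[\alpha_\epsilon,\infty)$, where $L^{-p}\le\alpha_\epsilon\to0$ for a fixed $p$. The estimator of Belitser and Levit is $\hat\Phi_{BL}=\epsilon S_{\bar k}$, where $\bar k$ is $L/\bar\gamma+M_\epsilon$ rounded to an integer, and $M_\epsilon=o(L)$ is deterministic.

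**Theorem 1.** *For all $\gamma,Q>0$ and all sufficiently small $\epsilon$,*
$$R^*(\hat\Phi_{BL};\gamma,Q)\ge\epsilon^2L^3/(400\gamma^2).$$

*Proof.* Let $m=\lfloor N/2\rfloor$. Take $\mu_i=\sqrt{L/10}$ for $i\le m$ and $\mu_i=0$ otherwise. Then $\sum e^{\gamma i}\theta_i^2\le mLe^{-L/2}\to0$, so $\theta\in\mathcal E_\gamma(Q)$ eventually.

The variable $\zeta=\sup_kk^{-1}\sum_{i\le k}\xi_i^2$ is finite and does not depend on $\epsilon$. Summation by parts gives $\sum w_i(g)\xi_i^2\le\zeta\sum w_i(g)$. For $g\ge L^{-p}$, comparison with integrals gives
$$\sum_iw_i(g)\le\frac{L+1}g,\qquad\sum_{i\le n}\log v_i(g)\ge\sum_i(L-gi)_+\ge\frac{L^2}{2g}-L.$$
Since $x_i^2\le L/5+2\xi_i^2$,
$$gZ_n(g)\ge L^2/2-gL-(L/5+2\zeta)(L+1).$$
Hence, with probability tending to one, $Z_n>1$ on $[L^{-p},2L/m]$. But $Z_n(\bar\gamma)\le2\epsilon^2$, because $Z_n(g)\to0$ as $g\to\infty$. On this event $L/\bar\gamma<m/2$, so $\bar k\le2m/3$ and
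$$\phi-S_{\bar k}\ge m\big(\sqrt{L/90}-\sqrt\zeta\big).$$
The risk is therefore at least $(1+o(1))\epsilon^2L^3/(360\gamma^2)$. □

For comparison, the minimax risk with known $\gamma$ is of order $\epsilon^2L$.

Our estimator depends on a constant $a\in[1,2]$, the principal case being $a=2$. Let $\Pi_I$ denote projection onto an interval $I$.

*Step 1.* Let $\hat\gamma$ be the smallest minimizer of $Z$ on $[1/L,L]$, and put $T_1=W(\hat\gamma)$.

*Step 2.* Define
$$\hat v_i=\min_{1\le j\le i}\ \sup_{l\ge i}\frac{x_j^2+\dots+x_l^2}{l-j+1},\qquad\hat u_i=1-\hat v_i^{-1/2},\qquad t_i=\tfrac12i^{-2/5},\tag{3}$$
$$\tilde w_i=(1-1/\hat v_i)\mathbf 1\{\hat u_i>t_i\},\qquad T_2=\sum_i\tilde w_ix_i,\qquad\hat k=\max\{i:\hat u_i>t_i\},$$
with $\max\emptyset=0$. For every $\theta\in\ell_2$, the laws of large numbers and of the iterated logarithm give $1\le\hat v_i<\infty$ and $\hat k<\infty$ almost surely.

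*Step 3.* Let $T_3$ be the projection of $T_1$ onto $[T_2-\hat k^{1/10},\,T_2+\hat k^{1/10}]$.

*Step 4.* For $k$ in the grid $G=\{\lceil e^{\sqrt j}\rceil:j\ge1\}$ put
$$\lambda_k^2=2k(a\log k+3\log\log k),\qquad I_k=[S_k-\lambda_k,\,S_k+\lambda_k].$$
Starting from $T_3$, apply $\Pi_{I_k}$ for all $k\in G$ with $\hat k\le k\le\epsilon^{-2}$, in increasing order. Call the result $T_4$, and set $\hat\Phi_a=\epsilon T_4$.

Let $\mathcal M$ be the set of non-increasing summable variance sequences, and let
$$\kappa(\gamma,L)=6\gamma\sum_{k\in\mathbb Z}\psi(L-\gamma k),\qquad\psi(t)=\frac{e^{2t}}{(1+e^t)^3}.\tag{4}$$
Our main result is the following.

**Theorem 2.** *Let $1\le a\le2$.*

(i) *There is an absolute constant $C$ such that, for all $\epsilon\le1/e$ and $\sigma\in\mathcal M$,*
$$\rho(\hat\Phi_a,\sigma)\le C(1+D)^{1/3}.$$

(ii) *As $\epsilon\to0$, uniformly for $\gamma$ in compact subsets of $(0,\infty)$,*
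$$\rho(\hat\Phi_2,\gamma)=\frac{\kappa(\gamma,L)+o(1)}L,\qquad\rho(\hat\Phi_a,\gamma)=o(L^{1-a})\quad\text{if }a<2.$$

(iii) *For all $\gamma,Q>0$, as $\epsilon\to0$,*
$$R^*(\hat\Phi_a;\gamma,Q)=(2a+o(1))\,\frac{\epsilon^2L\log L}\gamma .$$

Each part has a matching lower bound.

**Theorem 3.** *Let $\hat\Phi=\hat\Phi_\epsilon$ be any family of estimators.*

(i) *There is an absolute $c>0$ such that, for all $\epsilon$ and all $d\ge1$,*
$$\sup\{\rho(\hat\Phi,\sigma):\sigma\in\mathcal M,\ D\le d\}\ge cd^{1/3}.$$

(ii) *For every $\gamma>0$,*
$$\sup_{|g-\gamma|\le L^{-5/4}}\rho(\hat\Phi,g)\ge\frac{\kappa(\gamma,L)+o(1)}L,$$
*and $\hat\Phi_2$ attains equality.*

(iii) *Let $g>\gamma>0$, $Q>0$ and $L^{-2}\le\delta=\delta_\epsilon\to0$. If $\rho(\hat\Phi,g)=O(L\delta)$, then*
$$R^*(\hat\Phi;\gamma,Q)\ge(2+o(1))\Big(\frac1\gamma-\frac1g\Big)\epsilon^2L\log\frac1\delta .$$

**Remark 1.** The Fourier transform of $\psi$ is a beta integral. With $\omega_m=2\pi m/\gamma$, Poisson summation gives
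$$\kappa(\gamma,L)=3+6\sum_{m\ge1}\frac{\pi\omega_m}{\sinh\pi\omega_m}\big(\cos\omega_mL+\omega_m\sin\omega_mL\big).$$
Thus $L\rho(\hat\Phi_2,\gamma)$ has no limit, although $|\kappa-3|<10^{-5}$ when $\gamma\le1$.

**Remark 2.** A projection estimator whose cut-off depends only on $(|X_i|)$ cannot have vanishing regret. By sign symmetry its regret is at least $\sum_i\min(w_i,1-w_i)^2$, which stays away from zero under an exponential prior. This applies to $\hat\Phi_{BL}$ and to cut-offs chosen by unbiased risk estimation.

**Remark 3.** Take $\delta=L^{-a}$ and let $g\to\infty$ in Theorem 3(iii). It follows that $2a$ is the best constant among all estimators with regret $O(L^{1-a})$ under every exponential prior. The same theorem shows that an estimator which is asymptotically Bayes at even one $g$ must miss the rate $\epsilon^2L$ on every $\mathcal E_\gamma(Q)$ with $\gamma<g$.

## 3 Technical lemmas

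We write $\|\cdot\|_q$ for the $L^q$ norm, $q\ge2$, and $\eta_i=x_i/\sqrt{v_i}$. Under the prior, the $\eta_i$ are independent standard normal. Constants $c,C>0$ may depend on moment orders. In statements about exponential priors they may also depend on a compact set containing $\gamma$, and $\epsilon$ is taken sufficiently small.

We use three standard facts.

**(F1)** If $Y$ is a polynomial of degree at most two in Gaussian variables, or an $L^2$ limit of such polynomials, then $\|Y\|_q\le C\|Y\|_2$.

**(F2)** By Doob's inequality for reversed martingales,
$$\Big\|\sup_{l\ge m}\Big|\frac1l\sum_{j\le l}\xi_j^2-1\Big|\Big\|_q\le Cm^{-1/2}.$$

**(F3)** Under any of our priors, the signs of the $x_i$ are independent and uniform given $|x|=(|x_i|)$. Let the $c_i$ be functions of $|x|$ and let $Y=\sum c_ix_i$. The inequalities of Khintchine and Minkowski give $\|Y\|_q^2\le C\sum\|c_ix_i\|_q^2$. If $\sum c_i^2x_i^2\le V$, then integrating Hoeffding's tail bound $2e^{-t^2/(2V)}$ gives
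$$E\big[(|Y|-\lambda)_+^2\ \big|\ |x|\big]\le4Ve^{-\lambda^2/(2V)},\qquad\lambda\ge0.$$
The same bound holds unconditionally for $Y\sim N(0,V)$.

Put $U=[\gamma-1/L,\gamma+1/L]$. For $g\in U$ we have $|L/g-N|\le C$, and therefore
$$w_i(g)\le Ce^{-c(i-N)_+},\qquad1-w_i(g)\le Ce^{-c(N-i)_+}.\tag{5}$$

**Lemma 1.** *Let $\sigma\in\mathcal M$ and $u_i=1-v_i^{-1/2}$.*

(a) *For $1\le m\le i$ there are variables $M,M'\ge0$, with $L^q$ norms at most $Cm^{-1/2}$, such that*
$$u_{i+m-1}-M'\le\hat u_i\le u_{i-m+1}+M.$$

(b) $\|x_i^2/\hat v_i\|_q\le C$.

(c) *For arbitrary data and every $k$, $\sum_{i\le k}x_i^2/\hat v_i\le k$.*

*Proof.* (a) Choose $j=i-m+1$ in (3). Since $(v_i)$ is non-increasing, $\hat v_i\le v_j(1+M)$, with $M$ a supremum of the kind in (F2). Hence $\hat v_i^{-1/2}\ge v_j^{-1/2}-M$.

Choosing $l=i+m-1$ instead gives $\hat v_i\ge v_l(1-M')$, where the averages in $M'$ run backwards from $l$. Since $\hat v_i\ge1$, this implies $v_l^{-1/2}\ge\hat v_i^{-1/2}-M'$.

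(b) Choosing $l=i$ gives
$$x_i^2/\hat v_i\le\max_{n\le i}n\eta_i^2/\chi_n,\qquad\chi_n=\eta_{i-n+1}^2+\dots+\eta_i^2.$$
Fix an integer $n_0>4q$. The terms with $n<n_0$ are at most $n_0$. For $n\ge n_0$, the variables $n/\chi_n$ form a reversed submartingale bounded in $L^{2q}$. Apply the inequalities of Doob and Cauchy–Schwarz.

(c) Restricting (3) to $l\le k$ can only decrease $\hat v_i$. The restricted formula is the non-increasing least squares fit to $x_1^2,\dots,x_k^2$. On each block where it is constant, this fit equals the block average (Robertson, Wright and Dykstra (1988), Chapter 1). Each block thus contributes at most its length. □

Put $\tilde u_i=\hat u_i\mathbf 1\{\hat u_i>t_i\}$. Directly from the definitions,
$$1-\tilde w_i=(1-\tilde u_i)^2\le(1-t_i)^{-2}/\hat v_i\le4/\hat v_i.\tag{6}$$

**Lemma 2.** *Let $\sigma\in\mathcal M$, $d=1+D$ and $W_\sigma=\Phi_\sigma/\epsilon$. Then*
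$$E\hat k^{1/5}\le Cd^{1/3},\qquad\|T_2-W_\sigma\|_q^2\le Cd^{1/3}.$$
*Under the exponential prior, $\|T_2-W(\gamma)\|_q^2\le C\log L$, and $P(\hat k<N/2)=O(L^{-r})$ for every $r$.*

*Proof.* By monotonicity, $u_i\le w_i\le d/i$. Let $n=\lceil(8d)^{5/3}\rceil$. For $i>n$ and $m=\lceil i/2\rceil$ we have $u_{i-m+1}\le2d/i\le t_i/2$. Since $2/5<1/2$, Lemma 1(a) and Markov's inequality give, for every $r$,
$$P(\hat u_i>t_i)\le C_ri^{-r},\qquad i>n.\tag{7}$$
Thus $E\hat k\le n+C$, which proves the first bound.

Next,
$$|\tilde w_i-w_i|\,|x_i|=|\tilde u_i-u_i|\cdot(2-\tilde u_i-u_i)|x_i|.$$
The second factor has bounded moments, by (6) and Lemma 1(b). So (F3) and Cauchy–Schwarz give
$$\|T_2-W_\sigma\|_q^2\le C\sum_i\|\tilde u_i-u_i\|_{2q}^2.$$
For $i>n$, (7) gives $\|\tilde u_i-u_i\|_{2q}\le u_i+C/i$, and here $u_i\le2t_i$. For $i\le n$ we use
$$|\tilde u_i-u_i|\le2|\hat u_i-u_i|+u_i\mathbf 1\{u_i\le2t_i\}.$$
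Let $m_i$ be the largest $m\le i$ such that $u_{i-m+1}-u_{i+m-1}\le m^{-1/2}$. The value $m=1$ always qualifies. Lemma 1(a) now yields
$$\|T_2-W_\sigma\|_q^2\le C\Big(1+\sum_iu_i^2\mathbf 1\{u_i\le2t_i\}+\sum_{i\le n}\frac1{m_i}\Big).\tag{8}$$
The first sum is at most $\sum_{i\le n}i^{-4/5}+d^2/n\le Cd^{1/3}$.

For the second sum, put
$$B_m=\#\{j\ge1:u_j-u_{j+2m}>m^{-1/2}\}.$$
If $m_i<m$, then either $i<m$ or the index $i-m+1$ is counted in $B_m$. In the following sums $m$ runs over $2,4,8,\dots$. Since $1/m_i\le\sum_{m>m_i}2/m$,
$$\sum_{i\le n}\frac1{m_i}\le2\sum_m\frac{\min(m,n)+B_m}m\le C\log n+2\sum_m\frac{B_m}m.$$
Telescoping gives $\sum_{j\ge s}(u_j-u_{j+2m})\le2mu_s$. Hence $B_m\le s-1+2m^{3/2}u_s$ for every integer $s\ge1$. The choices $s=1$ and $s=\lceil d^{1/2}m^{3/4}\rceil$ give
$$B_m/m\le3\min(m^{1/2},\,d^{1/2}m^{-1/4}).\tag{9}$$
The dyadic sum of the right side is at most $Cd^{1/3}$. This proves the second bound.

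Now take the exponential prior, for which $d\asymp L$. For $i\ge2$, the inequality $u_i\le2t_i$ forces $i\ge N-C$ by (5). So the first sum in (8) is bounded.

An index $j$ counted in $B_m$ satisfies $u_j>m^{-1/2}$ and $1-u_{j+2m}>m^{-1/2}$. By (5),
$$N-2m-C\log m\le j\le N+C\log m.$$
Thus $B_m\le Cm$. Together with (9), this gives $\sum_mB_m/m\le C\log L$, as required.

Finally, take $i=\lceil N/2\rceil$ and $m=\lfloor N/4\rfloor$ in Lemma 1(a). Then $u_{i+m-1}\to1$, so $P(\hat u_i\le t_i)\le P(M'\ge1/4)=O(L^{-r})$. □

The next two lemmas describe Step 4. They rest on the elementary inequality
$$|\Pi_It-z|\le\max\{|t-z|,\ \operatorname{dist}(z,I)\}.\tag{10}$$
Put $Y_k=\sum_{i\le k}(1-\tilde w_i)x_i$. For $k\ge\hat k$ we have $S_k-T_2=Y_k$, so
$$|T_3-S_k|\le|Y_k|+k^{1/10},\qquad k\ge\hat k.\tag{11}$$
The weights $(1-t_i)^{-2}$ decrease. Hence (6), Lemma 1(c) and summation by parts give, for arbitrary data,
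$$\sum_{i\le k}(1-\tilde w_i)^2x_i^2\le\sum_{i\le k}(1-t_i)^{-2}\le V_k:=k+5k^{3/5}.\tag{12}$$
We also note that
$$\sum_{k\in G}(\log k)^{-3}\le\sum_jj^{-3/2}<\infty.\tag{13}$$

**Lemma 3.** *For $\sigma\in\mathcal M$, $E(T_4-T_3)^2\le C$. Under the exponential prior, $E(T_4-T_3)^2=o(L^{1-a})$.*

*Proof.* Apply (10) repeatedly with $z=T_3$, and use (11):
$$(T_4-T_3)^2\le\sum_{k\in G,\ k\ge\hat k}\big(|Y_k|+k^{1/10}-\lambda_k\big)_+^2.$$
We have $(\lambda_k-k^{1/10})^2/(2V_k)\ge\lambda_k^2/(2k)-C$. Both $\hat k$ and the $\tilde w_i$ are functions of $|x|$. So (F3) and (12) give
$$E(T_4-T_3)^2\le C\,E\sum_{k\in G,\ k\ge\hat k}k^{1-a}(\log k)^{-3}.$$
By (13), the sum is always bounded, and it is $o(L^{1-a})$ when $\hat k\ge N/2$. The last assertion of Lemma 2 completes the proof. □

**Lemma 4.** *Fix $\theta\in\ell_1$. Suppose that $k\in G$ and an integer $s\ge0$ satisfy*
$$s+k^{9/10}\le k\le\epsilon^{-2},\qquad\sum_{i>s}\mu_i^2\le k^{1/20}.$$
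*Put $b=\sum_{i>k}|\mu_i|$. Then, under $P_\theta$ and with an absolute constant $C$,*
$$\|T_4-\phi\|_2\le\lambda_k+\sqrt k+3b+C.$$

*Proof.* For $l>k$ we have $l-s\ge l^{9/10}$. Choose $j=s+1$ in the definition of $\hat v_l$. The Euclidean triangle inequality gives
$$\hat u_l\le\hat v_l^{1/2}-1\le M+\big(k^{1/20}/(l-s)\big)^{1/2},$$
where $\|M\|_q\le C(l-s)^{-1/2}$ by (F2). Thus $\|\hat u_l\|_q\le Cl^{-17/40}$. Since $17/40>2/5$, we get $P(\hat k=l)\le C_rl^{-r}$ for all $l>k$ and all $r$.

Write $\Xi_l=\sum_{i\le l}\xi_i$, so that $|S_l-\phi|\le|\Xi_l|+b$ for $l\ge k$. By (12), $|Y_l|\le Cl$. Hence (11) gives
$$\|(T_3-\phi)\mathbf 1\{\hat k>k\}\|_2\le b+C\sum_{l>k}l\,P(\hat k=l)^{1/4}\le b+C.$$
If $\hat k\le k$, then Step 4 includes the projection onto $I_k$. Therefore (10), with $z=\phi$, gives in all cases
$$|T_4-\phi|\le\lambda_k+|S_k-\phi|+|T_3-\phi|\mathbf 1\{\hat k>k\}+\sup_{l\in G,\ l>k}\operatorname{dist}(\phi,I_l).$$
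The supremum is at most $b+\sup_{l\in G}(|\Xi_l|-\lambda_l)_+$. By (F3) and (13), its $L^2$ norm is at most $b+C$. □

## 4 Estimation of smoothness

In this section the prior is exponential. We have $w_i'=-iw_i(1-w_i)$ and $(\log v_i)'=-iw_i$. By (5), $iw_i(g)\le CL$ on $U$, so
$$c\le v_i(g)/v_i(\gamma)\le C,\qquad g\in U,\ i\ge1.\tag{14}$$
Define
$$J(g)=\sum_ii^2w_i(g)^2,\qquad K(g)=\sum_ii^2w_i(g)^2(1-w_i(g)).$$
When the argument is omitted, it is $\gamma$. Differentiation gives
$$Z'=\sum_iiw_i(\eta_i^2-1),\qquad Z''=J+\sum_ii^2w_i(2w_i-1)(\eta_i^2-1),\qquad W'=-\sum_iiw_i\sqrt{1-w_i}\,\eta_i.\tag{15}$$

**Lemma 5.** *We have $J=N^3/3+O(L^2)$, $K\asymp L^2$, and*
$$\frac{2K}J=\frac{\kappa(\gamma,L)}L+O(L^{-2}),\qquad E_\gamma(Z'W')^2=2JK+O(L^4).\tag{16}$$
*On $U$, $|J'(g)|+|K'(g)|\le CL^3$. Under each $P_g$ with $g\in U$,*
$$\big\|\sup_U|Z'''|\big\|_q\le CL^4,\qquad\big\|\sup_U|W''|\big\|_q\le CL^2.\tag{17}$$

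*Proof.* By (5), both $|w_i^2-\mathbf 1\{i\le N\}|$ and $w_i(g)\sqrt{1-w_i(g)}$ are at most $Ce^{-c|i-N|}$. This gives the expansion of $J$ and the bounds on $J'$ and $K'$. Since $w_i^2(1-w_i)=\psi(L-\gamma i)$, it also gives
$$K=N^2\sum_{k\in\mathbb Z}\psi(L-\gamma k)+O(L).$$
The last sum is bounded above. It is bounded below because some $L-\gamma k$ lies in $[0,\gamma]$. The first relation in (16) follows.

Expanding (15) and using $E\eta^2(\eta^2-1)^2=10$, we obtain
$$E_\gamma(Z'W')^2=2JK+8\sum_ii^4w_i^4(1-w_i).$$
This proves the second relation.

Finally, differentiation together with (5) and (14) gives
$$\sup_U|Z'''|\le C\sum_ii^3e^{-c(i-N)_+}(1+\eta_i^2),\qquad\sup_U|W''|\le C\sum_ii^2e^{-c|i-N|}|\eta_i|.$$
By (14), the $\eta_i$ have bounded moments under every $P_g$ with $g\in U$. This proves (17). □

**Lemma 6.** *For $0\le y\le\sqrt L$,*
$$P_\gamma\big(L^{3/2}|\hat\gamma-\gamma|\ge y\big)\le Ce^{-cy^2}.$$

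*Proof.* Let $\Lambda(g)=\exp\{(Z(\gamma)-Z(g))/4\}$, so that $\Lambda(g)^2=dP_g/dP_\gamma$. The Hellinger affinity is
$$H(g)=E_\gamma\Lambda(g)=\prod_i\Big[\cosh\Big(\tfrac12\log\frac{v_i(g)}{v_i(\gamma)}\Big)\Big]^{-1/2}.$$
For $N/4\le i\le N/2$ we have $iw_i(g)\ge N/8$ on $U$. By monotonicity in $g$, these indices satisfy
$$\Big|\log\frac{v_i(g)}{v_i(\gamma)}\Big|\ge\frac N8\min(|g-\gamma|,1/L)\qquad\text{for all }g>0.$$
Consequently $H(g)\le\exp\{-c\min(L^3(g-\gamma)^2,L)\}$.

Two applications of Cauchy–Schwarz, followed by (F1) and (15) at the point $g$, give
$$4E_\gamma|\Lambda'(g)|=E_\gamma\Lambda(g)|Z'(g)|\le H(g)^{1/2}\big(E_gZ'(g)^4\big)^{1/4}\le C\big(H(g)J(g)\big)^{1/2}.$$
Here $J(g)\le CL^3$ on $U$, and $J(g)\le J(1/L)\le CL^6$ on $[1/L,L]$.

Let $g_y=\gamma+yL^{-3/2}$. If $\hat\gamma\ge g_y$, then
$$1\le\Lambda(\hat\gamma)\le\Lambda(g_y)+\int_{g_y}^L|\Lambda'(g)|\,dg.$$
Markov's inequality therefore gives
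$$P_\gamma(\hat\gamma\ge g_y)\le e^{-cy^2}+C\int_y^\infty e^{-cs^2/2}ds+CL^4e^{-cL/2}.$$
Since $y^2\le L$, this has the required form. The same argument applies to the left of $\gamma$. □

**Lemma 7.** *For every $q$, $\|T_1-W(\gamma)\|_q=O(L^{-1/2})$. Moreover,*
$$\rho(\epsilon T_1,\gamma)=\kappa(\gamma,L)/L+O(L^{-3/2}).$$

*Proof.* Let $A=\{|\hat\gamma-\gamma|<1/L\}$ and $\Delta=(\hat\gamma-\gamma)\mathbf 1_A$. By Lemma 6, $P(A^c)\le Ce^{-cL}$ and $\|\Delta\|_q\le CL^{-3/2}$. By (15) and (F1),
$$\|Z'\|_q\le CL^{3/2},\qquad\|Z''-J\|_q\le CL^{5/2},\qquad\|W'\|_q\le CL.$$
On $A$ we have $Z'(\hat\gamma)=0$, and so
$$|J\Delta+Z'|\le|Z''-J|\,|\Delta|+\Delta^2\sup_U|Z'''|.$$
The right side has $L^q$ norm $O(L)$. The contribution of $A^c$ is exponentially small, so
$$\|\Delta+Z'/J\|_q=O(L^{-2}).\tag{18}$$
A Taylor expansion of $W$, with (17) and (18), now gives
$$\big\|(T_1-W(\gamma))\mathbf 1_A+Z'W'/J\big\|_q=O(L^{-1}).\tag{19}$$

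To remove the indicator, it suffices to bound every moment of $T_1-W(\gamma)$ by a power of $L$. Put $e_i=|w_i(\hat\gamma)-w_i|$.

If $\hat\gamma\ge\gamma$, then $Z(\hat\gamma)\le Z(\gamma)$ implies $\sum e_ix_i^2\le\sum\log v_i\le CL^2$. Also $\sum e_i\le D\le CL$. Hence $\sum e_i|x_i|\le CL^{3/2}$.

If $\hat\gamma<\gamma$, then $e_i\le w_i(1/L)(1-w_i)$. Hence $\sum e_i|x_i|\le\sum w_i(1/L)|\eta_i|$, which has $L^q$ norm $O(L^2)$.

Thus (19) holds without $\mathbf 1_A$. Both assertions follow, the second by (16). □

**Remark 4.** By (15), (18) and Lindeberg's theorem, $L^{3/2}(\hat\gamma-\gamma)$ converges in law to $N(0,6\gamma^3)$. Belitser and Levit (2003, Remark 9) anticipated the rate $L^{3/2}$ from below. For the exact likelihood maximizer used here, this rate holds on both sides and the limit is symmetric.

## 5 Proof of the main theorem

(i) By (2), Step 3, and Lemmas 2 and 3,
$$\rho(\hat\Phi_a,\sigma)^{1/2}\le\|T_4-T_3\|_2+\|\hat k^{1/10}\|_2+\|T_2-W_\sigma\|_2\le C(1+D)^{1/6}.$$

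(ii) Lemmas 2 and 7 give $\|T_1-T_2\|_q\le C\sqrt{\log L}$ for every $q$. Therefore, for every $r$,
$$P(T_3\ne T_1)\le P(\hat k<N/2)+P\big(|T_1-T_2|>(N/2)^{1/10}\big)=O(L^{-r}).$$
Since $|T_3-T_1|\le|T_2-T_1|$, Cauchy–Schwarz gives $\|T_3-T_1\|_2=O(1/L)$. By Lemma 3,
$$\|T_4-T_1\|_2=o(L^{(1-a)/2}).$$
Both claims now follow from Lemma 7 and the triangle inequality. All the estimates are uniform for $\gamma$ in a compact set.

(iii) On $\mathcal E_\gamma(Q)$ we have $|\mu_i|\le\sqrt Q\,e^{-\gamma(i-N)/2}$. With $s=\lceil N\rceil$, the sum $\sum_{i>s}|\mu_i|$ is thus uniformly bounded.

Let $k$ be the first point of $G$ above $N+2N^{9/10}$. The ratio of consecutive grid points tends to one, so $k\sim N$. Lemma 4 applies for small $\epsilon$, and gives
$$R^*(\hat\Phi_a;\gamma,Q)\le\epsilon^2(\lambda_k+\sqrt k+C)^2=(2a+o(1))\epsilon^2N\log L.$$
For the reverse inequality, combine part (ii) with Theorem 3(iii), which is proved below. Take $\delta=L^{-a}$ and then let $g\to\infty$. □

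**Remark 5.** Lemma 4 also covers the Sobolev ellipsoids $\sum i^{2\beta}\theta_i^2\le Q$ with $\beta>1/2$. Take $k\in G$ with $k\sim(\epsilon^2L)^{-1/(2\beta)}$, and $s=\lfloor k/2\rfloor$. Then $\sum_{i>s}\mu_i^2=O(L)$ and $b^2=O(kL)$. So $\hat\Phi_a$ has maximal risk $O((\epsilon^2L)^{1-1/(2\beta)})$, the adaptive rate of Tsybakov (1998).

## 6 Proof of the lower bounds

We prove the three parts of Theorem 3. Write $T=\hat\Phi/\epsilon$.

(i) Let $B=\lfloor d^{1/3}\rfloor$ and $m=B^2$. Divide the first $B^3$ indices into $B$ consecutive blocks of length $m$. For $\omega\in\{0,1\}^B$, put
$$v_i=1+(B-j+\omega_j)/B\quad\text{on block }j,\qquad v_i=1\quad\text{for }i>B^3.$$
These priors belong to $\mathcal M$ and satisfy $1\le v_i\le2$ and $D\le d$.

Draw $\omega$ uniformly. The average regret is at least $E\operatorname{Var}(W_\sigma\mid x)$. The $\omega_j$ are independent given $x$, so this quantity is a sum over blocks.

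Fix a block. Let $F$ be the sum of its observations, and let $f_0,f_1$ be their two possible densities. The two possible Wiener weights differ by at least $1/(4B)$. By Cauchy–Schwarz, the block contributes at least
$$\frac1{16B^2}\int\frac{F^2f_0f_1}{2(f_0+f_1)}\ \ge\ \frac1{32B^2}\,\frac{\big(\int F^2\sqrt{f_0f_1}\big)^2}{\int F^2(f_0+f_1)}.$$
The last denominator is at most $4m$. The affinity satisfies
$$h=\int\sqrt{f_0f_1}\ge\big[\cosh(1/(2B))\big]^{-m/2}\ge e^{-1/16}.$$
Moreover, $\sqrt{f_0f_1}/h$ is the density of independent centred normal variables with variance at least one. So $\int F^2\sqrt{f_0f_1}\ge hm$. Each block therefore contributes at least $e^{-1/8}/128$, and there are $B\ge d^{1/3}/2$ blocks.

(ii) Let $h=L^{-5/4}$. Draw $g$ from the density
$$\nu(g)=h^{-1}\cos^2\frac{\pi(g-\gamma)}{2h},\qquad|g-\gamma|\le h,$$
for which $\int\nu'^2/\nu=\pi^2h^{-2}$. Expectations and norms now refer to the joint law of $(g,x)$. We may assume $\|T-W(g)\|_2<\infty$.

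For fixed $x$, integrate $(T-W(g))\,\partial_g\big(\nu(g)e^{-Z(g)/2}\big)$ by parts in $g$. Multiply by $W'(\gamma)$ and integrate over $x$ under the law of pure noise. This gives
$$E\Big[(T-W(g))\,W'(\gamma)\Big(\frac{\nu'(g)}{\nu(g)}-\frac{Z'(g)}2\Big)\Big]=E\big[W'(g)W'(\gamma)\big].\tag{20}$$
The bounds below justify the use of Fubini's theorem.

By Lemma 5, $J(g)\sim J$ and $K(g)\sim K$ uniformly on the support of $\nu$, and
$$\|W'(g)-W'(\gamma)\|_4\le ChL^2=o(L).$$
So the right side of (20) is $K(1+o(1))$. Applying (16) at the point $g$, we also get
$$\|W'(\gamma)Z'(g)/2\|_2=(1+o(1))\sqrt{JK/2}.$$
This is of order $L^{5/2}$, whereas $\|W'(\gamma)\nu'/\nu\|_2=O(L^{9/4})$. Cauchy–Schwarz in (20) now yields
$$\int\rho(\hat\Phi,g)\nu(g)\,dg\ge(1+o(1))\frac{2K}J=\frac{\kappa(\gamma,L)+o(1)}L.$$
Since $K(g)/J(g)\sim K/J$, (16) also shows that $\kappa(g,L)=\kappa(\gamma,L)+o(1)$ on this neighbourhood. Equality for $\hat\Phi_2$ follows from Theorem 2(ii).

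(iii) Fix a small $\beta>0$. Let
$$\mathcal B=\{i:(1+\beta)L/g<i\le(1-\beta)L/\gamma\},\qquad m=|\mathcal B|\asymp L,\qquad t^2=2(1-\beta)\log(1/\delta).$$
Define $\vartheta_i=\epsilon t/\sqrt m$ on $\mathcal B$ and $\vartheta_i=0$ elsewhere. Since $t^2=O(\log L)$,
$$\sum_ie^{\gamma i}\vartheta_i^2\le t^2e^{-\beta L}\to0.$$
Draw $\theta^0$ from the exponential prior with parameter $g$. Let $\mathbb P_0$ and $\mathbb P_1$ correspond to $\theta=\theta^0$ and $\theta=\theta^0+\vartheta$.

Consider the event
$$\Omega=\Big\{\sum_ie^{\gamma i}(\theta_i^0)^2\le Q/4\Big\}.$$
Its probability does not depend on $\epsilon$. It is positive, because the series has finite mean, independent terms, and arbitrarily small partial sums with positive probability. On $\Omega$ we have $\theta^0+\vartheta\in\mathcal E_\gamma(Q)$ for small $\epsilon$.

Let $A=\{|T-W(g)|>\sqrt m\}$. By (2) and the hypothesis, $\mathbb P_0(A)=O(\delta)$. Under $\mathbb P_1$, the log likelihood ratio $\ell$ of the two laws of $x$ is $N(\tau^2/2,\tau^2)$ for some $\tau\le t$. Hence
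$$\mathbb P_1(A)\le\delta^{-(1-\beta/2)}\,\mathbb P_0(A)+\mathbb P_1\big(\ell>(1-\beta/2)\log(1/\delta)\big)\to0.$$

Under $\mathbb P_1$, the variable $\phi-W(g)$ is normal with variance $\sum_iw_i(g)=O(m)$. Since $w_i(g)\le e^{-\beta L}$ on $\mathcal B$, its mean is
$$\frac t{\sqrt m}\sum_{i\in\mathcal B}(1-w_i(g))=(1+o(1))\,t\sqrt m.$$
As $t\to\infty$, it follows that $(\phi-T)/(t\sqrt m)\to1$ in $\mathbb P_1$-probability. The same convergence holds conditionally on $\Omega$. Therefore
$$R^*(\hat\Phi;\gamma,Q)\ge\epsilon^2\,\mathbb E_1\big[(T-\phi)^2\mid\Omega\big]\ge(1+o(1))\epsilon^2t^2m.$$
Letting $\beta\to0$ completes the proof. □
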